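# A Sharp Jury Theorem for Test-Time Committees with Several Conventions

Claude

*Autonomous unpublished manuscript*

## Abstract

Test-time committees are meant to turn unreliable advisors into a reliable controller. Condorcet's theorem explains why they do when all advisors aim at the same behavior. In cooperative multi-agent reinforcement learning (MARL), independently trained advisors follow different *conventions*, and splicing two good conventions can be ruinous. We determine exactly when a committee can still be made reliable without a reference policy, critic, or simulator. Each of $N$ independent advisors follows an unknown convention and errs with probability at most $\varepsilon$ per decision. Its errors may be arbitrarily dependent across decisions, and its votes are arbitrary once play leaves its convention. Let $K$ bound the product, along any trajectory, of the numbers of actions offered by the surviving conventions. Our main result is that the worst-case failure probability can be driven to zero **if and only if $\varepsilon<1/(2K)$**, however large the horizon $H$ and team size $n$. For $k$ conventions the threshold is exactly $2^{-k}$. Below the threshold, the failure probability is at most $KnH\exp(-N\,\mathrm{kl}(\frac1{2K}\|\varepsilon))$, and this exponent is optimal. The underlying combinatorial theorem says that $f$ faults per decision can be tolerated indefinitely exactly when $N>2Kf$. A linear-time rule comes within a factor of two of the threshold. With no bound on $K$, the optimal large-committee failure probability is $\Theta(\min\{1,\varepsilon d\})$, where $d$ counts only the decisions at which conventions diverge. Memory is necessary: with two conventions, every coordinate-wise voting rule has worst-case failure probability tending to one as the team grows, for any committee size.

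## 1 Introduction

Voting among samples, seeds, or checkpoints is a standard use of test-time compute (Wiering & van Hasselt, 2008; Wang et al., 2023). Applied at every step, it can carry a fallible model through a million decisions without error (Meyerson et al., 2025). The paper *Information-Tight Value-Loss Guarantees for Test-Time Committees in Cooperative MARL*, cited below as [ITV], studies committees that vote on one agent's action at a time. It bounds the loss of a given controller against a trusted reference, and it shows that individually harmless deviations can be jointly costly. This leaves open the question that motivates deploying a committee in the first place.

**Problem.** How accurate must advisors be for some controller, seeing only their votes, to play reliably when there are several incompatible ways to play well?

**Why one reference policy is not enough.** Cooperative games often have many optimal joint policies, and training runs select different ones (Boutilier, 1999; Hu et al., 2020). A dissenting advisor may therefore be right under its own convention. Once the team has chosen another convention, that advisor's later votes may be worthless.

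**Why the sequential problem is hard.** A controller that keeps every dissenter splices conventions together. A controller that dismisses every dissenter loses a fraction $\varepsilon$ of its committee at each decision. The controller cannot reliably tell the two kinds of dissent apart, because a small minority convention looks like noise, and it must commit to each action before seeing later votes.

**Ambiguity controls the threshold.** Along a trajectory, multiply the numbers of actions prescribed by the conventions still consistent with play. The largest such product is the *ambiguity* $K$. Decisions on which these conventions agree contribute a factor of one. When the conventions are optimal and $\varepsilon<1/(2K)$, we obtain

$$J^*-J(\pi^{\rm ctrl})\le R_{\max}\,K\,nH\,\exp\!\Big(-N\,\mathrm{kl}\big(\tfrac1{2K}\,\big\|\,\varepsilon\big)\Big),\tag{1}$$

where $R_{\max}$ is the return range and $\mathrm{kl}$ is the binary relative entropy. For $K=1$ this is Condorcet's theorem with a union bound. With three conventions and a 2% error rate, 171 advisors complete a million decisions with failure probability below $10^{-3}$.

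**Why the characterization is sharp.** At $\varepsilon=1/(2K)$ there is a family of games on which no committee, however large, has a better worst case than one advisor. Below that value, no controller improves the exponent in (1).

**Contributions.** First, we show that coordinate-wise voting fails with two conventions and that logarithmic memory is needed to repair it (Proposition 1). Second, we prove the exact fault-tolerance bound $N>2Kf$ (Theorem 1) and derive the jury theorem, including its optimal exponent (Theorem 2). Third, we give two linear-time controllers. One is within a factor of two of the threshold (Proposition 2). The other attains the optimal horizon-free rate in terms of the number of forks (Theorem 3).

## 2 Related Work

Earlier results differ from ours in how many behaviors count as correct and in when the aggregator must commit (Table 1).

| Line of work | Correct behaviors | Commitment | Guarantee |
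|---|---|---|---|
| Jury theorems, step-wise voting | one | once or per step | reliable if $\varepsilon<1/2$ |
| Plurality with several answers | $k$, unknown | once | reliable if whole-answer error is below $1/(k+1)$ |
| Population recovery | $k$, unknown | offline | recovery under independent noise |
| Committee certificates [ITV] | one known reference | per step | loss bound for a given controller |
| **This work** | **$k$, unknown** | **per step** | **reliable iff $\varepsilon<2^{-k}$** |

Table 1: Settings and guarantees in neighboring literatures.

**Jury theorems and test-time voting.** The theorem of Condorcet (1785) extends to many options (List & Goodin, 2001) and many issues (Dietrich & List, 2026), with one underlying truth. Liu (2026) classifies the accuracy curves of binary majority voting. Step-wise error correction goes back to von Neumann (1956), and Meyerson et al. (2025) derive a logarithmic vote budget for a fixed correct action sequence. We take the coordinate-by-coordinate protocol and the occupancy-weighted form of our bound from [ITV].

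**Several correct answers.** Redundant programs can disagree while all being correct (Brilliant et al., 1989). For a single output with $k$ acceptable values, plurality reduces the error whenever it starts below $1/(k+1)$ (Goldreich, 2019; Hanneke et al., 2026, Lemma 11). That argument needs advisors whose entire answer is usually right. In our setting every advisor may err many times per trajectory.

**Population recovery and correlation distillation.** Noisy population recovery reconstructs a mixture of strings from complete, independently corrupted samples (Wigderson & Yehudayoff, 2016; De et al., 2016). Our controller commits online and faces dependent errors. Proposition 1 adapts the reverse-hypercontractive argument of Mossel et al. (2006) to controllers with memory.

**Algorithmic antecedents.** Tracking all consistent explanations is standard in search with lies (Rivest et al., 1980), and intersection conditions underlie Byzantine quorums (Malkhi & Reiter, 1998). The weighted intersection invariant of Section 5 is, to our knowledge, new. The rule of Section 8 resembles truncation sampling (Hewitt et al., 2022) in ignoring small minorities.

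## 3 Problem Setup

Informally, the conventions trace out a hidden tree of acceptable play. The controller must stay on this tree, and each advisor is trustworthy only along its own branch.

**Definition 1** (Game and units). A finite cooperative Markov game has $n$ agents, horizon $H$, and shared rewards in $[0,\Delta_r]$. Write $R_{\max}=H\Delta_r$, $J(\pi)$ for expected return, and $J^*$ for its optimum. Joint actions are chosen one coordinate at a time, so a trajectory contains $T=nH$ decisions. A *unit* $u$ is the full record of states and coordinate actions preceding a decision, and $u'\prec u$ means that $u'$ is an earlier unit of that record. Let $p(u)$ be the product of the initial-state and transition probabilities in $u$. We consider only records with $p>0$.

**Definition 2** (Conventions and ambiguity). Let $\Pi$ be a nonempty set of deterministic policies, called *conventions*. A convention is *alive* at a record if it prescribes every action in it. A record is *legal* if some convention is alive there. At a legal unit the *legal actions* are

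$$G(u)=\{\pi(u):\pi\in\Pi\text{ is alive at }u\},$$

and $u$ is a *fork* if $|G(u)|\ge2$. The *cost* of a legal record $u$ is $c(u)=\prod_{u'\prec u}|G(u')|$. The *ambiguity* of $\Pi$ is the largest cost of a legal trajectory.

A fork with $b$ legal actions eliminates at least $b-1$ conventions, and $b\le2^{b-1}$. Hence $k$ conventions have ambiguity at most $2^{k-1}$, even in a stochastic game.

**Definition 3** (Committee and controller). Advisor $j\in[N]$ is a random table $v_j$ assigning a vote to every unit. The committee is *$\varepsilon$-competent* if there are possibly random conventions $\pi_1,\dots,\pi_N\in\Pi$ such that, conditionally on them, the tables are independent and

$$\mathbb P\{v_j(u)\ne\pi_j(u)\}\le\varepsilon\quad\text{whenever }\pi_j\text{ is alive at }u.$$

The tables and conventions are independent of the environment's randomness. A *controller* observes each unit it visits and the *ballot* $(v_j(u))_{j}$ there, and it may randomize. It is not told $\Pi$ or the reward function. It *derails* if it executes an illegal action at a legal unit.

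**Definition 4** (Faults). An advisor is *in step* at a legal unit $u$ unless, at some $u'\prec u$, it voted for a legal action other than the executed one. A *fault* at $u$ is an illegal vote by an advisor who is in step. Let $F(u)$ be the number of faults.

The controller observes neither the faults nor who is in step.

**Lemma 1** (Competence controls faults). *For an $\varepsilon$-competent committee and a fixed legal unit $u$, the count $F(u)$ is stochastically dominated by $\mathrm{Bin}(N,\varepsilon)$.*

*Proof.* Condition on the conventions. If $\pi_j$ is alive at $u$, a fault by $j$ requires $v_j(u)\ne\pi_j(u)$. Otherwise, let $u'\prec u$ be the first unit where the record departs from $\pi_j$. Then $\pi_j$ is alive at $u'$, and staying in step requires $v_j(u')\ne\pi_j(u')$. In both cases a fault has probability at most $\varepsilon$, independently across advisors. ∎

**Lemma 2** (Derailment controls value-loss). *Every controller satisfies*

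$$J^*-J(\pi^{\rm ctrl})\le\sum_{\pi\in\Pi}\big(J^*-J(\pi)\big)+R_{\max}\,\mathbb P\{\text{derail}\}.$$

The proof is in Appendix A.1. All our lower-bound games have $H=1$ and pay $\Delta_r$ for legal joint actions and zero otherwise. In them every convention is optimal, and the value-loss equals $R_{\max}\mathbb P\{\text{derail}\}$.

## 4 Failure of Coordinate-Wise Voting

A controller has *$B$ bits of memory* if its action and next memory state depend only on the current unit, the current ballot, a $B$-bit memory state, and a shared random seed. Plurality, fixed-weight voting, and deference to a designated member all have $B=0$.

**Proposition 1** (Memory is necessary). *Let $0<\varepsilon<1/2$ and $n\ge2$. For every $N$ and every controller with $B$ bits of memory, there are a one-step binary-action game with $n$ agents, two conventions, and an $\varepsilon$-competent committee for which*

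$$\mathbb P\{\text{derail}\}\ge1-2^{B+2}(n-1)^{-2\varepsilon}.$$

*The errors in this committee are independent across decisions.*

*Proof.* See Appendix A.2. The conventions are a hidden string and its negation. A small memory cannot record enough about which advisors follow which. ∎

The bound does not involve $N$, so additional votes cannot compensate for forgetting earlier ballots.

## 5 A Fault-Tolerant Value-Loss Carrier

Let $\mu$ be the law of a uniformly chosen unit on a trajectory of the policy that picks uniformly from $G(u)$.

**Theorem 1** (Exact fault tolerance). *Fix integers $N,K\ge1$ and $f\ge0$.*

*(a) If $N>2Kf$, there is a deterministic controller with the following property for every game and every $\Pi$ of ambiguity at most $K$. It acts legally as long as every unit visited so far, including the current one, has at most $f$ faults. Consequently, for any joint law of the advisors,*

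$$\mathbb P\{\text{derail}\}\le K\,nH\;\mathbb E_{U\sim\mu}[g(U)],\qquad g(u)=\mathbb P\{F(u)>f\}.\tag{2}$$

*(b) If $N\le2Kf$, every controller derails with probability at least $1/(2K)$ on some instance of ambiguity $K$ with at most $f$ faults at every legal unit.*

The controller in (a) maintains a family $\mathcal H$ of *scenarios* $(S,c)$. A scenario is a guess at the set $S\subseteq[N]$ of in-step advisors and at the cost $c\in[K]$. Initially $\mathcal H=\{([N],1)\}$.

Given a ballot, let $V_a$ be the set of advisors voting for $a$, and put $V_L=\bigcup_{a\in L}V_a$. An *explanation* of the ballot is a triple $(S,c,L)$, where $(S,c)\in\mathcal H$ and $L$ is a nonempty set of actions with

$$c|L|\le K,\qquad|S\setminus V_L|\le f.$$

After executing $a$, the controller replaces $\mathcal H$ by

$$\mathcal H^a=\big\{(S\setminus V_{L\setminus\{a\}},\,c|L|):(S,c,L)\text{ is an explanation with }a\in L\big\}.$$

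The controller needs an action that is legal under every explanation, and it must also prevent the scenarios from becoming irreconcilable later. The following invariant achieves both.

**Definition 5** (Sound family). The family $\mathcal H$ is *sound* if every nonempty list $(S_1,c_1),\dots,(S_m,c_m)$ of its members, with repetitions allowed, satisfies

$$\sum_{i=1}^mc_i\le2K\quad\Longrightarrow\quad\Big|\bigcap_{i=1}^mS_i\Big|>mf.$$

**Lemma 3** (Selection). *If $\mathcal H$ is sound and the ballot has an explanation, then some action $a$ belongs to $L$ for every explanation $(S,c,L)$ and leaves $\mathcal H^a$ sound.*

*Proof.* See Appendix A.3. We take an explanation with the fewest actions. If each of those actions failed, the witnesses to their failure would combine into a violation of soundness. ∎

*Proof of Theorem 1.* The initial family is sound because $N>2Kf$. The controller executes an action supplied by Lemma 3, and acts arbitrarily if a ballot has no explanation.

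We claim that $\mathcal H$ contains the true pair $(S,c(u))$, where $S$ is the in-step set, as long as the fault bound holds. This is so initially. Suppose it holds at $u$ and $F(u)\le f$. Since $c(u)|G(u)|\le K$, the triple $(S,c(u),G(u))$ is an explanation. The chosen action therefore lies in $G(u)$, and $\mathcal H^a$ is sound and contains the next true pair.

Derailment thus requires visiting a legal unit with $F(u)>f$. Given the tables, the probability of visiting $u$ is at most $p(u)$. Also $T\mu(u)=p(u)/c(u)\ge p(u)/K$. Hence

$$\mathbb P\{\text{derail}\}\le\sum_{u\text{ legal}}p(u)g(u)\le KT\,\mathbb E_\mu[g].$$

Part (b) is proved in Appendix A.4. ∎

## 6 Sharp Characterization of the Competence Threshold

Fix integers $K\ge1$ and $T\ge2$, and let $\varepsilon\in(0,1)$. Let $\Phi_N$ be the infimum, over controllers, of the worst-case derailment probability. The worst case ranges over games with at most $T$ decisions, sets $\Pi$ of ambiguity at most $K$, and $\varepsilon$-competent committees of size $N$.

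**Theorem 2** (Jury theorem with several conventions).

(a) **Below the threshold.** *If $\varepsilon<1/(2K)$, then*

$$\Phi_N\le KT\,e^{-N\,\mathrm{kl}(\frac1{2K}\|\varepsilon)},\qquad\lim_{N\to\infty}-\frac1N\ln\Phi_N=\mathrm{kl}\Big(\frac1{2K}\,\Big\|\,\varepsilon\Big).$$

(b) **At and above the threshold.** *If $\varepsilon\ge1/(2K)$, then $\Phi_N\ge1/(2K)$ for every $N$.*

(c) **A given number of conventions.** *Replace the ambiguity constraint by $|\Pi|\le k$, and let $T\ge k$. Then (a) and (b) hold with $K=2^{k-1}$, so the threshold is exactly $2^{-k}$. The lower bounds use only binary actions.*

*Proof.* Apply Theorem 1(a) with $f=\lceil N/(2K)\rceil-1$. Lemma 1 and the Chernoff bound give

$$g(u)\le\mathbb P\{\mathrm{Bin}(N,\varepsilon)\ge N/(2K)\}\le e^{-N\,\mathrm{kl}(\frac1{2K}\|\varepsilon)}.$$

This proves the upper bounds in (a) and (c). Appendix A.4 proves the lower bounds. ∎

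Together with Lemma 2, part (a) gives (1).

*Remark 1* (Moving faults are no worse than fixed ones). In the lower-bound witness, each advisor is a perfect copy of its convention with probability $1-\varepsilon$. The upper bound allows every advisor to err on an $\varepsilon$ fraction of decisions. These two models therefore have the same threshold and the same exponent.

## 7 An Operational Controller

A scenario is specified by at most $\log_2K$ fork positions and their action sets. The controller of Theorem 1 therefore runs in polynomial time for fixed $K$, but its dependence on $K$ is severe. A much simpler rule loses only a factor of two.

**Definition 6** (Panel rule). Start with the panel $P=[N]$. At each unit, execute a plurality vote of $P$. If more than $2f$ panel members dissent, dismiss all dissenters. Otherwise dismiss nobody.

**Proposition 2** (Linear-time fault tolerance). *If $N>4Kf$, the panel rule has the guarantees of Theorem 1(a). In particular, if $\varepsilon\le1/(8K)$, $N\ge24K\ln(KT/\delta)$, and $f=\lceil N/(4K)\rceil-1$, it derails with probability at most $\delta$.*

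*Proof.* Appendix A.5 proves the first assertion. The second follows from (2), Lemma 1, and the bound $\mathbb P\{\mathrm{Bin}(N,\frac1{8K})\ge\frac N{4K}\}\le e^{-N/(24K)}$. ∎

The rule stores $N$ bits. For two conventions and fixed $0<\varepsilon\le1/16$, Propositions 1 and 2 show that $\Theta(\log T)$ bits are necessary and sufficient for a fixed success probability in $(0,1)$.

## 8 Horizon-Free Guarantees Beyond the Threshold

A single advisor may fail with probability of order $\min\{1,\varepsilon T\}$, the usual compounding of errors (Ross & Bagnell, 2010). Even when $\varepsilon\ge1/(2K)$, a committee can confine this compounding to the forks.

**Definition 7** (Leader rule). Put $\lambda=\ln(3TN)$. Draw a leader $\ell\in[N]$ uniformly and start with $P=[N]$. At each unit, find the plurality vote of $P$, breaking ties in a fixed order. If at most $6\varepsilon|P|+2\lambda$ panel members dissent, execute the plurality vote and keep $P$. Otherwise *split*: execute the leader's vote and retain only the panel members who cast it.

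**Theorem 3** (Errors compound only over forks). *Let $d\ge1$.*

*(a) Suppose $\Pi$ has ambiguity $K$, every legal trajectory contains at most $d$ forks, and the committee is $\varepsilon$-competent. The leader rule follows $\pi_\ell$ at every decision, except with probability at most*

$$\delta_N=96\,\varepsilon d+\frac{33\min\{K,|\Pi|\}\ln(3TN)}{N}.$$

*Consequently $\big|J(\pi^{\rm ctrl})-\frac1N\sum_j\mathbb E\,J(\pi_j)\big|\le R_{\max}\delta_N$.*

*(b) For every $\varepsilon\in(0,1/2]$, every $N$, and every controller, some $\varepsilon$-competent instance with at most $d$ forks per trajectory has derailment probability at least $\frac18\min\{1,\varepsilon d\}$. The size of its game does not depend on $N$.*

*Proof.* See Appendix A.6. For (a), we run the rule for all leaders simultaneously and charge losses between forks to earlier losses at forks. For (b), errors accumulated over $d-1$ forks conceal a final illegal action. ∎

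The leader rule needs neither $K$ nor $d$ as input, and its guarantee does not require the conventions to be optimal.

## 9 Discussion, Limitations, and Scope

Length and choice have different costs. Additional decisions on which the conventions agree raise the committee size needed in Theorem 2 only logarithmically. Each additional convention halves the worst-case competence threshold.

Our conventions are deterministic and our action sets are finite. The controllers need persistent advisor identities and must pass their state from one agent to the next. Proposition 1 shows that some such communication is unavoidable. The threshold is a worst case over games of a given ambiguity, so particular games may tolerate more error. Independence between advisors is used in the concentration bounds, while (2) holds without it.

Two questions remain open. We do not know whether the exact threshold is attainable in time polynomial in $K$. Also, just above the threshold, our results place the large-committee failure probability only between $1/(2K)$ and $O(\varepsilon\log 2K)$.

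## A Proofs

### A.1 From derailment to value-loss

*Proof of Lemma 2.* Put $\gamma_t=V_t^*(s_t)-Q_t^*(s_t,a_t)\ge0$. The performance-difference identity (Kakade & Langford, 2002) gives $J^*-J(\pi)=\mathbb E_\pi\sum_t\gamma_t$ for every policy $\pi$. Let $\tau$ be the time step at which the controller derails, with $\tau=H$ if it never does.

For $t<\tau$, the record $w$ through $a_t$ is legal. Some convention generates $w$ with probability $p(w)$, and the controller generates it with probability at most $p(w)$. Since the gaps are nonnegative,

$$\mathbb E\sum_{t<\tau}\gamma_t\le\sum_{\pi\in\Pi}\big(J^*-J(\pi)\big).$$

On $\{\tau<H\}$, condition on the tables, the controller's coins, and the states through time $\tau$. The expectation of $\sum_{t\ge\tau}\gamma_t$ is then $V_\tau^*(s_\tau)$ minus the expected remaining return. This is at most $R_{\max}$. ∎

### A.2 The memory lower bound

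We use Borell's reverse hypercontractive inequality in the two-function form of Mossel et al. (2006, Corollary 3.3). Let $Z$ be uniform on $\{\pm1\}^N$, and obtain $Z'$ by flipping each coordinate independently with probability $\varepsilon\in(0,1/2)$. Then nonnegative functions $\phi,\psi$ satisfy $\mathbb E[\phi(Z)\psi(Z')]\ge\|\phi\|_{2\varepsilon}\|\psi\|_{2\varepsilon}$. Since $t^{2\varepsilon}\ge t$ on $[0,1]$, functions with values in $[0,1]$ satisfy

$$\mathbb E[\phi(Z)\psi(Z')]\ge(\mathbb E\phi\cdot\mathbb E\psi)^{1/(2\varepsilon)}.\tag{3}$$

*Proof of Proposition 1.* Draw $x\in\{\pm1\}^n$ uniformly, independently of $Z$, and let the conventions play $x$ and $-x$. Advisor $j$ has convention $Z_jx$. The ballot for agent $i$ is $x_iZ^{(i)}$, where the $Z^{(i)}$ are conditionally independent $\varepsilon$-noisy copies of $Z$. Fix the controller's seed, and let $q$ be its probability of never derailing, averaged over $x$.

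Fix $1\le i<n$ and condition on $x_{\le i}=\xi$. Let $q_\xi$ be the conditional probability that the first $i$ actions are legal, so that $\mathbb Eq_\xi\ge q$. There are a sign $\sigma$ and a memory state $w$ such that the event

$$\mathcal E=\{\text{the first }i\text{ actions are }\sigma\xi\text{ and the resulting memory is }w\}$$

has conditional probability at least $q_\xi/2^{B+1}$. Put $\phi(z)=\mathbb P\{\mathcal E\mid Z=z,\ x_{\le i}=\xi\}$.

On $\mathcal E$, the next action is a fixed function $h$ of the next ballot, and the only legal action is $\sigma x_{i+1}$. Averaged over $x_{i+1}$, the probability of derailing when $Z^{(i+1)}=y$ is

$$\psi(y)=\tfrac12\mathbf 1\{h(y)\ne\sigma\}+\tfrac12\mathbf 1\{h(-y)=\sigma\},$$

and $\mathbb E\psi=1/2$. By (3) and Jensen's inequality over $\xi$, the controller derails at agent $i+1$ with probability at least $(q/2^{B+2})^{1/(2\varepsilon)}$. These $n-1$ events are disjoint, so $q\le2^{B+2}(n-1)^{-2\varepsilon}$. Average over the seed and choose a worst $x$. ∎

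### A.3 The selection lemma

*Proof of Lemma 3.* Say that a list of $m\ge1$ scenarios $(S_i,c_i)\in\mathcal H$ *covers* $X\subseteq[N]$ if $|X\cap\bigcap_iS_i|\le mf$. Its *price* is $\sum_ic_i$. Concatenating covers of $X$ and $X'$ gives a cover of $X\cup X'$. Soundness says that $[N]$ has no cover of price at most $2K$. We suppose that the lemma fails and construct such a cover.

Choose an explanation $(S_0,c_0,L_0)$ with $b=|L_0|$ minimal. Every explanation $(S,c,L)$ has $c\le K/b$, and its scenario alone covers $[N]\setminus V_L$. By our supposition, each $a\in L_0$ has at least one of two defects.

1. Some explanation omits $a$. Then $V_a$ has a cover of price at most $K/b$.
2. The family $\mathcal H^a$ is unsound. Then there is a list $\Lambda_a$ of explanations $(S_i,c_i,L_i)$ with
$$\sum_ic_i|L_i|\le2K\tag{4}$$
whose scenarios cover $[N]\setminus\bigcup_iV_{L_i\setminus\{a\}}$. This set contains $V_a$, and the price of the cover is at most $2K/b$.

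Suppose first that some $a\in L_0$ has the first defect. Cover $V_a$ at price at most $K/b$, cover $[N]\setminus V_{L_0}$ by $(S_0,c_0)$, and cover each of the other $b-1$ sets $V_{a'}$ at price at most $2K/b$. The total price is at most $2K$, a contradiction.

We may therefore assume that every explanation has $L\supseteq L_0$ and that every $a\in L_0$ has a list $\Lambda_a$. Call an explanation *tight* if $L=L_0$, and *wide* otherwise. A wide explanation has $|L|\ge b+1$. Let $\Lambda$ be the concatenation of the $b$ lists. It covers $V_{L_0}$ at price at most $2K$. Three cases remain.

*Case 1: some $\Lambda_a$ has only tight entries.* That list covers $V_a\cup([N]\setminus V_{L_0})$. Hence $\Lambda$ covers $[N]$.

*Case 2: all entries of $\Lambda$ are wide.* By (4), its price is at most $2Kb/(b+1)$. Append $(S_0,c_0)$, whose price is at most $K/b\le2K/(b+1)$. The resulting list covers $[N]$ at price at most $2K$.

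*Case 3: $\Lambda$ has a tight entry, and every $\Lambda_a$ has a wide entry.* Let $(S^*,c^*)$ be the scenario of a wide entry of $\Lambda$ with the smallest cost. For each $a\in L_0$, inequality (4) gives

$$b\cdot\mathrm{price}(\Lambda_a)+c^*\le2K.$$

Summing over $a$ and dividing by $b$ yields $\mathrm{price}(\Lambda)+c^*\le2K$.

Let $I$ be the intersection of all the sets $S_i$ in $\Lambda$. It has at most $|\Lambda|f$ members in $V_{L_0}$. Because of the tight entry, it has at most $f$ members outside $V_{L_0}$. Appending another copy of $(S^*,c^*)$ therefore gives a cover of $[N]$ of price at most $2K$.

Each case contradicts soundness. ∎

### A.4 The lower-bound witness

Fix positive integers $b_1,\dots,b_m$. Put $\mathcal Y=[b_1]\times\dots\times[b_m]\times[2]$ and $M=|\mathcal Y|$. Consider a one-step game with $m+1$ agents and joint action set $\mathcal Y$, whose units are action prefixes. For $y\in\mathcal Y$, let the policy $\sigma_y$ play $y_i$ at each prefix $y_{<i}$ and action $1$ at all other units.

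Fix a *trap* $x\in\mathcal Y$. Let $\sigma_y^x$ agree with $\sigma_y$ at prefixes of $x$ and play $1$ elsewhere. The conventions are $\Pi_x=\{\sigma_y^x:y\ne x\}$. Such a policy depends only on the first position where $y$ differs from $x$ and on the value of $y$ there. Thus $|\Pi_x|\le1+\sum_i(b_i-1)$.

All $b_i$ actions are legal at $x_{<i}$ for $i\le m$. At $x_{\le m}$, only the action different from $x_{m+1}$ is legal. At every other legal unit, only action $1$ is legal. The ambiguity is therefore $M/2$, and executing $x$ is a derailment.

For $y_1,\dots,y_N\in\mathcal Y$, let $D\in\mathcal Y$ be the controller's output against the tables $\sigma_{y_1},\dots,\sigma_{y_N}$. These tables agree with $\sigma^x_{y_1},\dots,\sigma^x_{y_N}$ at all prefixes of $x$. Using the same coins in both runs, we conclude that

$$\text{the controller executes }x\text{ against }(\sigma^x_{y_j})_j\iff D=x.\tag{5}$$

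*Proof of Theorem 1(b).* Take $m=1$ and $b_1=K$. Since $N\le Mf$, we can choose the $y_j$ so that no value occurs more than $f$ times. With trap $x$ and tables $\sigma^x_{y_j}$, the only faults occur at $x_{\le m}$, and they come from the advisors with $y_j=x$. Some $x$ has $\mathbb P\{D=x\}\ge1/M$, and (5) completes the proof. ∎

*Proof of the lower bounds in Theorem 2.* Take $m=1$ and $b_1=K$ for (a) and (b). Take $m=k-1$ and all $b_i=2$ for (c). In both cases $M=2K$.

Under the law $\mathbb P_x$, advisor $j$ independently draws $y_j'$ uniformly from $\mathcal Y\setminus\{x\}$ and has convention $\sigma^x_{y_j'}$. It sets $y_j=x$ with probability $\varepsilon$ and $y_j=y_j'$ otherwise, and it uses the table $\sigma^x_{y_j}$. This committee is $\varepsilon$-competent.

If $\varepsilon=1/M$, the $y_j$ are uniform on $\mathcal Y$, so the law of $D$ does not depend on $x$. By (5), some trap is executed with probability at least $1/M$. The same committee is competent for every larger $\varepsilon$, which proves (b).

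Now let $\varepsilon<1/M$, and first suppose that $M$ divides $N$. Let $\mathcal B$ be the event that every element of $\mathcal Y$ occurs exactly $N/M$ times among the $y_j$. Each sequence in $\mathcal B$ has the same probability under every $\mathbb P_x$. For any fixed $x_0$, it follows that

$$\sum_x\mathbb P_x\{D=x\}\ge\mathbb P_{x_0}(\mathcal B)\ge(N+1)^{-M}e^{-N\,\mathrm{kl}(\frac1M\|\varepsilon)}.$$

The last step is the type-class bound (Cover & Thomas, 2006, Theorem 11.1.4), since the relative entropy of the uniform law with respect to the law of $y_j$ is $\mathrm{kl}(1/M\|\varepsilon)$. Hence $\Phi_N$ is at least $1/M$ times the right-hand side. A controller can ignore advisors, so $\Phi_N$ is nonincreasing in $N$. Rounding $N$ up to a multiple of $M$ gives the limit in (a). ∎

### A.5 The panel rule

*Proof of Proposition 2.* At a legal unit $u$, let $s$ be the panel size, let $z$ be the number of panel members who are out of step, and put $\kappa=K/c(u)$. We show that, while there are at most $f$ faults per unit, the rule acts legally and preserves

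$$s+f>\kappa(2z+4f).\tag{6}$$

The inequality holds initially. Put $b=|G(u)|\le\kappa$, and let $y\le z$ be the number of out-of-step panel members who vote illegally. The panel casts at most $y+f\le z+f$ illegal votes. By (6),

$$s>b(2z+4f)-f\ge(b+1)(z+f).$$

Some legal action therefore receives more than $z+f$ votes, so the plurality action is legal. We check (6) at the next unit, writing primes for the new quantities.

- *No dismissal, $b=1$.* Nothing changes.
- *No dismissal, $b\ge2$.* Here $s'=s$, $z'\le z+2f$, and $\kappa'\le\kappa/2$. Thus $\kappa'(2z'+4f)\le\kappa(z+4f)<s'+f$.
- *Dismissal, $b=1$.* The number dismissed exceeds $2f$ and is at most $y+f$, so it is less than $2y$. Also $z'=z-y$. The left side of (6) falls by less than $2y$, and the right side falls by $2\kappa y\ge2y$.
- *Dismissal, $b\ge2$.* Here $s'\ge(s-y-f)/b$ and $z'\le z-y$. Thus $b(s'+f)\ge s+f-y>\kappa(2z'+4f)$. Dividing by $b$ gives (6).

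Bound (2) now follows as in the proof of Theorem 1. ∎

### A.6 The leader rule and its optimality

*Proof of Theorem 3(a).* We may assume $\varepsilon\le1/96$. Put $k_*=\min\{K,|\Pi|\}$. Sample in advance the initial state and the outcome of every transition $(t,s,a)$, and condition on these outcomes and on the advisors' conventions.

The legal records now form a tree. Each convention reaches one leaf, and the uniform legal policy reaches each leaf with probability at least $1/K$. The tree therefore has at most $k_*$ leaves, at most $k_*$ forks, and at most $k_*T$ units.

Let $A_u$ be the set of advisors whose conventions are alive at $u$. Let $e_u$ count those among them who vote against their conventions at $u$. We have $\mathbb E\exp(e_u)\le(1+(\mathrm e-1)\varepsilon)^{|A_u|}\le\exp(2\varepsilon|A_u|)$. By Markov's inequality and a union bound,

$$e_u\le2\varepsilon|A_u|+\lambda\quad\text{at every unit of the tree,}$$

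except with probability at most $k_*/(3N)$. Fix tables with this property.

Run the rule once for each possible leader. Let $P_u$ be the set of leaders whose runs visit $u$. By induction along the tree, $P_u$ is also the panel at $u$ in each of those runs. Put $o_u=|P_u\cap A_u|$. Leader $j$ is *lost at $u$* if $j\in P_u\cap A_u$ and its run executes an action other than $\pi_j(u)$. Each leader is lost at most once, and we must count the lost leaders.

Call $u$ *good* if $o_u>8\lambda$ and $|P_u\triangle A_u|\le o_u/2$. Call it *active* if it and all its ancestors are good. At a good unit, both $|P_u|$ and $|A_u|$ lie between $o_u$ and $3o_u/2$. The threshold $\theta_u=6\varepsilon|P_u|+2\lambda$ then satisfies

$$e_u\le3\varepsilon o_u+\lambda,\qquad2e_u\le\theta_u\le9\varepsilon o_u+2\lambda.$$

Let $X$ and $Y$ count the leaders lost at active forks and at active non-forks, respectively.

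*Forks.* If the rule splits at $u$, every leader lost there has erred. Otherwise, every leader lost there has either erred or dissented. In both cases at most $e_u+\theta_u\le12\varepsilon o_u+3\lambda$ leaders are lost. Each convention passes through at most $d$ forks, so

$$X\le12\varepsilon dN+3\lambda k_*.$$

*Non-forks.* The legal action receives at least $o_u-e_u$ panel votes. All other actions together receive at most $e_u+o_u/2$. Since $2e_u\le6\varepsilon o_u+2\lambda<o_u/2$, the plurality action is legal, and a leader can be lost only in a split.

A split loses at most $e_u$ leaders and has more than $2e_u$ dissenters. Hence more than $e_u$ leaders in $P_u\setminus A_u$ derail at $u$. Each of them was lost at an earlier active unit but stayed on the tree, so it was lost at a fork. A run derails at most once. Therefore $Y\le X$.

*Inactive units.* Let $\mathcal F$ be the set of units that are not good but whose strict ancestors are all good. A leader lost at an inactive unit belongs to $P_u\cap A_u$ for some $u\in\mathcal F$. No member of $\mathcal F$ is an ancestor of another. Consequently $|\mathcal F|\le k_*$, the sets $P_u$ for $u\in\mathcal F$ are disjoint, and so are the sets $A_u$.

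For $u\in\mathcal F$, every member of $P_u\setminus A_u$ was lost at an active fork, and every member of $A_u\setminus P_u$ was lost at an active unit. Thus $\sum_{u\in\mathcal F}|P_u\triangle A_u|\le2X+Y\le3X$. Since these units are not good,

$$\sum_{u\in\mathcal F}o_u\le6X+8\lambda k_*.$$

The total number of lost leaders is at most $8X+8\lambda k_*\le96\varepsilon dN+32\lambda k_*$. Dividing by $N$ and adding $k_*/(3N)$ gives at most $\delta_N$, because $\lambda\ge1$. When the leader is not lost, the controller and $\pi_\ell$ produce the same trajectory under the sampled transitions. This gives the value bound. ∎

*Proof of Theorem 3(b).* For $d=1$, use Appendix A.4 with $m=1$, $b_1=\lceil1/(2\varepsilon)\rceil$, and error rate $1/M\le\varepsilon$. The derailment probability is at least $1/M\ge\varepsilon/2$.

For $d\ge2$, put $r=d-1$ and $\rho=1-(1-\varepsilon)^r$. Use the same witness with $m=1$ and $b_1=\lceil1/(2\rho)\rceil$, so that $\rho/2\le1/M\le\rho$. Place $r$ binary-action agents before its two agents. A convention plays some $z\in\{0,1\}^r$ and then some $\sigma^x_{y'}$ with $y'\ne x$. Each trajectory has at most $d$ forks.

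Each advisor independently draws such a pair $(z,y')$ uniformly. For the first $r$ agents it votes a string $\tilde z$, obtained by flipping each bit of $z$ independently with probability $\varepsilon$. For $w\in\{0,1\}^r$, put

$$q(w,\tilde z)=\mathbb P\{z\ne w\mid\tilde z\}\ge1-(1-\varepsilon)^r=\rho.$$

After the first $r$ agents have executed $w$, the advisor uses the table $\sigma^x_{y(w)}$, with $y(w)$ defined as follows. If $w=z$, then $y(w)=y'$. If $w\ne z$, then $y(w)=x$ with probability $1/(Mq(w,\tilde z))\le1$, and $y(w)=y'$ otherwise. The committee is $\varepsilon$-competent, because the replacement occurs only where the advisor's convention is no longer alive.

For each fixed $w$, the value $y(w)$ is uniform on $\mathcal Y$ conditionally on $\tilde z$. The executed string $w$ is a function of the advisors' strings $\tilde z$ and the controller's coins, whose joint law does not depend on $x$. Conditionally on all of these, the advisors' values $y(w)$ are independent and uniform. Applying (5) to the last two agents, some trap is executed with probability at least

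$$\frac1M\ge\frac\rho2\ge\frac14\min\{1,\varepsilon r\}\ge\frac18\min\{1,\varepsilon d\}.\qquad∎$$
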